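# The low temperature entropy of spin glasses on Poissonian lattices of large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Ising spin glass in zero field on a random lattice with Poissonian connectivity of mean $z$. The couplings are $J/\sqrt z$, where $J$ is any symmetric variable with unit variance and all exponential moments. We prove that, for large $z$ and all $0<T\le1$, the entropy per spin is of order $(T+z^{-1/2})\,p_z(T)$, up to an additive error $e^{-c\sqrt z}$. Here $p_z(T)$ is the probability that the sum of the couplings around a site is at most $T$ in absolute value. For $J=\pm1$ the residual entropy is thus of order $1/z$, and other coupling laws give every exponent larger than one. For Gaussian couplings the order is $T^2+T/\sqrt z$, up to the same error, and no first order $1/z$ expansion of the entropy can be uniform in the temperature.

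## 1. Introduction

Diluted spin glasses approach the Sherrington–Kirkpatrick (SK) model when their connectivity $z$ grows [1, 2]. Parisi and Tria [3] computed the $1/z$ correction to the free energy with two steps of replica symmetry breaking. It depends on the couplings only through their kurtosis. They argued that it stays finite at $T=0$ in the exact solution, and Boschi and Parisi [4] added further evidence.

The entropy is more delicate. The fits in [3] assume that its correction extrapolates to zero at $T=0$, and a footnote suggests that the free spins of the $\pm1$ model are visible only at higher orders. On the other hand, Boettcher's simulations [5] indicate a ground state entropy proportional to $1/z$ for even fixed connectivity.

For the SK model, an entropy of order $T^2$ was predicted in [6], from a density of local fields vanishing linearly at the origin. The corresponding scaling of the Parisi solution is described in [7], and Chen [8], building on [9], proved that $1-q_{EA}$ has order $T^2$. We know of no rigorous determination of the order of the entropy at large finite $z$.

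In this paper we obtain it for fluctuating connectivity and a general coupling law. Let
$$H=-z^{-1/2}\sum_e J_e\sigma_{i_e}\sigma_{j_e},\qquad \sigma\in\{\pm1\}^N,$$
with a Poisson$(zN/2)$ number of independent bonds whose endpoints are uniform. Let $f(T)$ be the quenched free energy per spin for $N\to\infty$. The entropy is $s(T)=-f'(T)$, with either one-sided derivative, and the residual entropy is $s(0)=\lim_{T\to0}s(T)$. Put
$$S=J_1+\dots+J_d,\quad d\sim\text{Poisson}(z),\qquad p_z(T)=\mathbb P(|S|\le T\sqrt z).$$

**Theorem.** *Let $J$ be symmetric, with $\mathbb EJ^2=1$ and $\mathbb Ee^{\lambda|J|}<\infty$ for all $\lambda$. There are $c,C,z_0>0$, depending only on the law of $J$, such that for $z\ge z_0$ and $0\le T\le1$*
$$c\,(T+z^{-1/2})\,p_z(T)-e^{-c\sqrt z}\ \le\ s(T)\ \le\ C\,(T+z^{-1/2})\,p_z(T)+e^{-c\sqrt z}.$$

For $T\ge z^{-1/2}$ the order is $T^2$ for every law. At lower temperatures it depends on the arithmetic of the couplings, which the kurtosis does not see.

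Our main input is the Mézard–Parisi formula [10], recently proved by Panchenko [11] and by OpenAI [12]. We study its approximate minimizers, with no assumption on the number of steps of symmetry breaking. The main difficulty lies below the scale of one coupling, where the reweighting of the states is unbounded as $T\to0$. We show that its whole effect is a factor of order $z^{-1/2}$, insensitive to the fine structure of the couplings.

Section 2 sets up the variational formulation, and Section 3 relates the entropy to small cavity fields. Sections 4 and 5 estimate these fields above and below the scale of the couplings. In the conclusions we finish the proof and give examples. The appendix contains two facts about the functional.

## 2. The variational formulation

We write $\lesssim$, $\gtrsim$, $\asymp$ for inequalities up to constants depending only on the law of $J$, and we always take $z$ large. Set $\beta=1/(T\sqrt z)$ and $\varphi(\beta)=-\sqrt z f(T)$. As a function of $1/\beta$, $\varphi$ is convex and nondecreasing, with derivative $s$.

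### 2.1 Hierarchical averages

Fix $0=y_0<y_1<\dots<y_r=\beta$. For $0<t\le\beta$ let $K(t)$ be the index $k$ with $y_k<t\le y_{k+1}$. A *process* $P$ is the law of a sequence $\omega=(\omega^0,\dots,\omega^r)$, together with a spin $s(\omega)=\pm1$. Independent processes are combined level by level. With $\mathbb E_k$ the expectation given the levels up to $k$, define
$$\Lambda_r[f]=f,\qquad \Lambda_{k-1}[f]=y_k^{-1}\log\mathbb E_{k-1}e^{y_k\Lambda_k[f]}.$$
The following properties come from the definition and the inequalities of Jensen, Hölder and Minkowski.

**(A)** $\Lambda_k$ is monotone, convex and additive over independent processes. It commutes with adding a variable known at level $k$. The sequence $\Lambda_k[f]$ is a supermartingale.

**(B)** For $j\le k$, $e^{t\Lambda_j[f]}\ge\mathbb E_je^{t\Lambda_k[f]}$ if $t\le y_{j+1}$. The reverse inequality holds if $t\ge y_k$.

**(C)** For $t\le y_{k+1}$, $\|F\|_{k,t}=\exp(t\Lambda_k[t^{-1}\log F])$ is a conditional norm on nonnegative functions, and it dominates $\mathbb E_kF$.

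**(D)** The *tilt* by $f$ is the law whose density on the levels up to $k$ is
$$\exp\sum_{l=1}^k y_l(\Lambda_l[f]-\Lambda_{l-1}[f])=\exp\Big(y_k\Lambda_k[f]-\int_0^{y_k}\Lambda_{K(t')}[f]\,dt'\Big).$$
On the right, $y_k$ may be replaced by any $t$ with $K(t)=k$. The averages for the tilted law are $\Lambda_k[f+\cdot]-\Lambda_k[f]$.

For a coupling $J$ and $\lambda\ge0$, define $x_k$, $g_k$, $w_k$ by
$$\Lambda_k[\pm Js]=g_k\pm x_k,\qquad w_k(\lambda)=\min_\pm\Lambda_k[\lambda1_{s=\pm1}].$$
The message $x_k$ is odd in $J$, and $g_k$ is even. The supermartingale $w_k(\lambda)$ measures how easily the spin flips. By (A),
$$w_k(2|J|)=|J|+g_k-|x_k|,\qquad 0\le g_k\le|J|-|x_k|.\tag{1}$$
For a sign $\theta$, let $\xi=\Lambda_k[2|J|1_{s\ne\theta}]$. Then $\Lambda_k[-|J|\theta s]=\xi-|J|$, and (1) gives
$$|g_k\pm(x_k-J\theta)|\le\xi,\qquad |x_k-J\theta|\le\xi,\qquad g_k\le\xi.\tag{2}$$

### 2.2 The free energy functional

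Take a Poisson$(z)$ collection $\Pi$ of independent *neighbours* $(J_i,\omega_i)$, with $J_i$ independent of $\omega_i\sim P$. Their number and couplings are known at level $0$. Let $h=\sum_iJ_is_i$, and let $\sigma$ be a uniform sign drawn at level $r$. With $s'$ an independent copy of $s$, put
$$Y_k=\Lambda_k[\sigma h]+\beta^{-1}\log2,\qquad \mathcal P(P)=\mathbb EY_0-\tfrac z2\,\mathbb E\Lambda_0[Jss'].$$
The Mézard–Parisi formula says that the limit $\varphi(\beta)$ exists and that
$$\varphi(\beta)=\inf_{r,\,y,\,P}\mathcal P(P).\tag{3}$$

The bound $\liminf\ge\inf\mathcal P$ is [11, Theorem 2.1]. It holds for clauses whose law is symmetric in their inputs and which have all exponential moments. The cascade parameters there are our $y_k/\beta$, and our last level samples the spin from its magnetization.

The opposite bound is that of Franz and Leone [13, 14]. It remains true if the law of $\omega$ depends on $|J|$, both in $\Pi$ and at the two ends of the bond $Jss'$. We verify this in the appendix.

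From now on $P$ is a process independent of the couplings, with $\mathcal P(P)\le\varphi(\beta)+\varepsilon$. We take $\varepsilon\le z^{-3}$ arbitrarily small at fixed $z$ and $\beta$.

### 2.3 The cavity spin

Let $Q$ be the tilt by $\sigma h$. With the spin $\sigma$, it is again a process. Let $W_k(\lambda)=\mathbb Ew_k(\lambda)$ and $W(t,\lambda)=W_{K(t)}(\lambda)$, and define $W^Q$ in the same way for $Q$. Both are nonincreasing in $t$. Call $t$ *good* if $|W(t,\lambda)-W^Q(t,\lambda)|\le z^{-3}$ for all $\lambda\le z$.

**Lemma 1.** *If $\varepsilon$ is small enough, depending on $z$, $\beta$ and the law of $J$, the points of $(0,\beta]$ that are not good have measure at most $1/z$.*

This approximate cavity equation is proved in the appendix.

Adding a neighbour changes $\sigma h$ by at most $|J|$. By (D), it multiplies the density of $Q$ up to level $k$ by a factor $\kappa$ with $|\log\kappa|\le2y_k|J|$. For $\Phi$ known at level $k$, the Mecke formula [15] gives
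$$\mathbb E_Q\sum_i\Phi(J_i,\omega_i,\Pi)=z\,\mathbb E\big[\kappa\,\Phi(J,\omega,\Pi+(J,\omega))\big].\tag{4}$$
On the right, $\Pi\sim Q$ and $(J,\omega)$ is an independent untilted neighbour.

Define
$$X_k=\sum_ix_{i,k},\quad G_k=\sum_ig_{i,k},\quad \Xi(t)=\mathbb E_Qe^{-2t|X_{K(t)}|},\quad \delta_k=\mathbb E_Q\min_\pm Q_k(\sigma=\pm1),$$
where $Q_k$ is $Q$ conditioned on the levels up to $k$. Note that $X_r=h$. Put $b_k^\pm=Y_k-G_k\mp X_k$. For $k<r$ and $t\le y_{k+1}$, (C) and (D) give
$$Q_k(\sigma=\pm1)\le\|1_{\sigma=\pm1}\|_{k,t}=e^{-tb_k^\pm}\le1.\tag{5}$$
In particular,
$$G_k+|X_k|\le Y_k\le G_k+|X_k|+t^{-1}\log2.\tag{6}$$
The triangle inequality in (C) also gives, with $\operatorname{sgn}0=1$,
$$\exp\big(t\Lambda_k^Q[\lambda1_{\sigma\ne\operatorname{sgn}X_k}]\big)-1\le(e^{t\lambda}-1)\,e^{-2t|X_k|}.\tag{7}$$

**Lemma 2.** *Let $t\le t'\le\beta$, $k=K(t)$ and $l=K(t')$. Then*
$$\mathbb E_Qe^{-2t|X_l|}\le2\,\Xi(t),\qquad \mathbb E_Qe^{-2t'|X_k|}\le\Xi(t')+(1+t'/t)\,\delta_k.$$

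*Proof.* By (B), $\min_\pm e^{-tb^\pm}$ is a $Q$-supermartingale from level $k$ to level $l$. By (6) it lies between $\frac12e^{-2t|X|}$ and $e^{-2t|X|}$. This proves the first inequality.

For the second, condition on level $k$ and suppose that $\eta=Q_k(\sigma=-1)\le\frac12$; the other case is symmetric. Since $\min(1,A/B)\le A+1-B$ for $A,B\in(0,1]$,
$$e^{-2t'|X_k|}\le e^{-t'b_k^-}+1-e^{-t'b_k^+}.$$
By (5), $1-e^{-t'b_k^+}\le(t'/t)\eta$. By (B), $e^{-t'b_k^-}\le\mathbb E_k^Qe^{-t'b_l^-}$. Finally,
$$e^{-t'b_l^-}\le e^{-2t'|X_l|}+Q_l(\sigma=-1).$$
Indeed, for $X_l\ge0$ this follows from (6), and for $X_l<0$ the right side is at least $1$ by (5). ∎

## 3. Evaluation of the entropy from the cavity fields

Fix $a_0>0$ with $\mathbb P(a_0\le|J|\le\frac32a_0)>0$, and put
$$V(t)=W(t,2a_0),\qquad t_0=10^{-3},\qquad \bar t=\min(\beta,t_0).$$

**Proposition 3.** *We have*
$$\beta\,(\varphi(\beta)-\varphi(\infty))\ge\tfrac12\mathbb E_Qe^{-2\beta|h|}-\beta\varepsilon,\tag{8}$$
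$$\varphi(t)-\varphi(\beta)\le\Xi(t)/t+\varepsilon\qquad(t\le\beta),\tag{9}$$
$$zt^2V(t)^2\lesssim\Xi(t/2)+\varepsilon\qquad(t\le\bar t).\tag{10}$$

*Proof.* **Cooling.** Add a trivial level to $P$, use it in (3) at $\beta'>\beta$, and let $\beta'\to\infty$. The bond term is unchanged, and $Y_0$ becomes $\Lambda_0[|h|]$. By (D) and (B),
$$\Lambda_0[|h|]-Y_0=\Lambda_0^Q\big[-\beta^{-1}\log(1+e^{-2\beta|h|})\big]\le-\frac1{2\beta}\,\mathbb E_0^Qe^{-2\beta|h|}.$$
This proves (8).

**Heating.** We build a trial at inverse temperature $t$ that has the same messages at level $k=K(t)$. Given $a=|J|>0$, compute $x_k,g_k$ for the coupling $a$ and set
$$\nu(\pm1)=e^{tg_k}\frac{\sinh t(a\pm x_k)}{\sinh2ta},\qquad\text{so that}\qquad\sum_s\nu(s)e^{\pm tas}=e^{t\Lambda_k[\pm as]}.\tag{11}$$
Write the mass of $\nu$ as $e^{t\gamma}$; then $|\gamma|\le a$. Tilt the levels up to $k$ by $\gamma$, and draw $s$ from $e^{-t\gamma}\nu$ at a last level with parameter $t$.

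The normalizations $z\mathbb E\Lambda_0[\gamma]$ cancel between the two terms of the functional. Hence
$$\varphi(t)\le\mathbb E\Lambda_0\big[G_k+t^{-1}\log2\cosh tX_k\big]-\tfrac z2B(t),$$
where
$$B(t)=\mathbb E\Lambda_0[\mathcal E_t],\qquad \mathcal E_t=t^{-1}\log\sum_{s,s'}\nu(s)\nu'(s')e^{tJss'}.$$
By (6), the bracket in the first term is at most $Y_k+t^{-1}\log(1+e^{-2t|X_k|})$. By (D) and (B), that term is at most $\mathbb EY_0+\Xi(t)/t$.

The quantity $e^{t\mathcal E_t}$ is bilinear in the right sides of (11) for the two spins. Therefore $B$ is continuous across each $y_k$, and $B(\beta)=\mathbb E\Lambda_0[Jss']$. We obtain
$$0\le\varphi(t)-\varphi(\beta)\le\varepsilon+\Xi(t)/t-\tfrac z2\,(B(t)-B(\beta)).\tag{12}$$

We now differentiate in $1/t$ between consecutive $y_k$, where the messages are fixed. Write $\nu=e^{t\alpha}$, and give $(s,s')$ the law proportional to $\nu(s)\nu'(s')e^{tJss'}$. Differentiating (11) shows that the mean of $\dot\alpha(s)$ is $-H(s|s')$, where $H$ is the Shannon entropy. Thus
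$$\dot{\mathcal E}_t=H(s,s')-H(s|s')-H(s'|s)=I(s;s')\ge0.$$
So $B$ is nonincreasing, and (9) follows.

Suppose that $t\le\bar t$ and $a_0\le a\le\frac32a_0$. Then $\nu(\pm1)\asymp a\pm x_k$, and the law of $(s,s')$ is comparable to the product of its marginals. The mutual information is therefore comparable to the $\chi^2$ distance between these two laws. This distance is the squared determinant of the $2\times2$ table divided by the product of its four marginal probabilities. By (1),
$$I(s;s')\asymp t^2(a^2-x_k^2)(a^2-x_k'^2)\gtrsim t^2\,w_k(2a_0)\,w_k'(2a_0).$$
Since $|\mathcal E_t|\le3a$, the tilt by $\mathcal E_t$ has density bounded below. Hence $-B'(t)\gtrsim V(t)^2$. Integrating over $[t/2,t]$ and using (12) at $t/2$ gives (10). ∎

## 4. Fields larger than the couplings

### 4.1 Two regularity estimates

Both estimates apply (4) in the manner of Stein's method.

Suppose that $V(t)\le a_0/4$ and $k=K(t)$. By (1), $\mathbb E|x_k|\ge3a_0/4$ for the coupling $a_0$. Since $x_k$ is $1$-Lipschitz in the coupling,
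$$\mathbb P\big(|J|\le\tfrac32a_0,\ |x_k|\ge a_0/8\big)\gtrsim1.\tag{13}$$

**Lemma 4.** *Let $t\le\bar t$, $k=K(t)$, $V(t)\le a_0/4$ and $\Xi(t/2)\le A\,\Xi(t)$, with $A\ge1$. Then*
$$Q(t|X_k|\le\log4A)\ge\tfrac12\Xi(t),\qquad \mathbb E_Qe^{-\mu|X_k|}\ge c_A\frac t\mu\,\Xi(t)\quad(t\le\mu\le1).$$

*Proof.* Lemma 2 gives $\mathbb E_Qe^{-t|X_k|}\le2A\,\Xi(t)$. So the event $t|X_k|>\log4A$ contributes at most half of $\Xi(t)$, which proves the first claim.

Write $m(\lambda)=\mathbb E_Qe^{-\lambda|X_k|}$. For $\lambda\le\mu\le1$ let $q(u)=\operatorname{sgn}(u)(e^{-\lambda|u|}-e^{-\mu|u|})$. By (4),
$$0\le z^{-1}\,\mathbb E_Q[X_kq(X_k)]=\mathbb E[\kappa\,x_k\,q(X_k+x_k)].$$
Replacing $\kappa$ by $1$ costs at most $Ct\,m(\lambda)$. Since $x_k$ is symmetric, we may then subtract $x_kq(X_k)$. Using $q'(u)=\mu e^{-\mu|u|}-\lambda e^{-\lambda|u|}$ and (13), we find
$$0\le Ct\,m(\lambda)+C\mu\,m(\mu)-c\lambda\,m(\lambda).$$
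Take $\lambda=C_0t$ with $C_0$ large. The first claim gives $m(\lambda)\ge c_A\Xi(t)$, and the result follows for $\mu\ge\lambda$. For $\mu<\lambda$ it follows from monotonicity. ∎

Put $U_k=\mathbb E[e^{|J|}W_k(2|J|)]$ and $U(t)=U_{K(t)}$, and define $U^Q$ likewise. Note that $V\lesssim U$.

**Lemma 5.** *Let $j\le k\le r$, $y_k\le t\le\bar t$ and $zt^2U_j\le A$. Then*
$$\mathbb E_Qe^{-2t|X_j|}\le C_A\,\mathbb E_Qe^{-2t|X_k|}.$$
*If $k=K(t)$, then also $U_j^Q\le C_A\Xi(t)$.*

*Proof.* Let $D=X_k-X_j$ and $\Delta=x_k-x_j$. Let $\chi=e^{-2t\ell}$, where $\ell$ is the distance from $0$ to the segment joining $X_j$ and $X_k$.

Applying (2) with the sign that realizes $w_j(2|J|)$ gives $\mathbb E_j|\Delta|\le2w_j(2|J|)$. Moreover $\Delta$ is symmetric, $|\Delta|\le2|J|$, and adding a neighbour changes $\log\chi$ by at most $2t|J|$. Hence (4) gives
$$\mathbb E_Q[D^2\chi]\lesssim zU_j\,\big(t\,\mathbb E_Q[|D|\chi]+\mathbb E_Q\chi\big).$$
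By Cauchy–Schwarz, $t\,\mathbb E_Q[|D|\chi]\le C_A\mathbb E_Q\chi$. Since $|X_k|\le\ell+|D|$, Jensen's inequality yields $\mathbb E_Q\chi\le C_A\mathbb E_Qe^{-2t|X_k|}$. The first claim follows from $\chi\ge e^{-2t|X_j|}$.

For the second, take $f=\lambda1_{\sigma\ne\operatorname{sgn}X_j}$. Then $e^{t\Lambda_k^Q[f]}-1\le(e^{t\lambda}-1)\chi$. This follows from (7) if $X_j$ and $X_k$ have the same sign, and otherwise $\chi=1$. By (B), $W_j^Q(\lambda)\le\lambda e^{t\lambda}\,\mathbb E_Q\chi$. Average over $\lambda=2|J|$ with weight $e^{|J|}$. ∎

### 4.2 The upper bound

**Proposition 6.** *For $t\le\bar t$ and $\lambda\ge0$,*
$$\Xi(t)\lesssim\frac1{zt^2},\qquad W(t,\lambda)\lesssim\frac{(1+\lambda)(\lambda+1/t)^2}z,\qquad \mathbb E[g_{K(t)}\mid J]\lesssim\frac{(1+|J|)^3}{zt}.\tag{14}$$

*Proof.* Let $M=\sup_{t\le\bar t}zt^2\Xi(t)$, which we may suppose larger than any given constant. Choose $t$ with $zt^2\Xi(t)\ge M/2$, and let $k=K(t)$. Then $\Xi(t)\ge1/z$ and
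$$\Xi(t')\le2(t/t')^2\,\Xi(t)\qquad(t'\le\bar t).\tag{15}$$
Since $zt^2\ge M/2$, (10) gives $V(t)\le a_0/4$. So Lemma 4 applies with $A=8$. We claim that
$$W^Q(t,2a_0)\gtrsim\Xi(t).\tag{16}$$
Let $L$ be a large constant. There are three cases.

*Case $Lt\le\bar t$.* Lemmas 4 and 2 and (15) give
$$c\,\Xi(t)/L\le2\,\Xi(t)/L^2+(1+L)\,\delta_k.$$
We fix $L\ge4/c$ and obtain $\delta_k\gtrsim\Xi(t)$. This proves (16), because $W_k^Q(\lambda)\ge\lambda\delta_k$.

*Case $Lt>\bar t=\beta$.* Use the same two lemmas with $t'=\beta$. Since $Q_{r-1}(\sigma=\pm1)\propto e^{\pm\beta X_{r-1}}$, we have $\Xi(\beta)\le2\delta_{r-1}\le2\delta_k$. Again $\delta_k\gtrsim\Xi(t)$.

*Case $Lt>\bar t=t_0$.* Now $t\asymp1$, so $Q(|X_k|\le C)\ge\Xi(t)/2$. For $u\ge3a_0/4$, apply (4) to $\Phi=1_{|X_k|\le u}$. On the right, keep only the neighbours in (13) whose message is opposite to $X_k$. The number of neighbours is still Poisson under $Q$, so
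$$Q(|X_k|\le u+a_0/8)\lesssim Q(|X_k|\le u)+e^{-cz}.$$
A bounded number of iterations gives $Q(|X_k|\le3a_0/4)\gtrsim\Xi(t)$.

On this event let $w=w_k^Q(2a_0)$, and suppose by symmetry that it is realized by $1_{\sigma=-1}$. Then
$$w\ge2a_0-b_k^-\ge a_0/2-b_k^+,\qquad Q_k(\sigma=-1)\le w/(2a_0).$$
If $w\le a_0$, (5) gives $b_k^+\le w/(a_0t)$. So $w\gtrsim1$ in any case, and (16) is proved.

There is a good point in $[t/2,t]$, so (16) implies $V(t/2)\gtrsim\Xi(t)$. Now (10) at $t/2$ and (15) give $zt^2\Xi(t)^2\lesssim\Xi(t)$. Thus $M\lesssim1$.

For the second bound, let $t'=\min(t,1/\lambda)$. If $t'<z^{-1/2}$, use $W\le\lambda$. Otherwise take a good point $t''\in[t'/2,t']$. By (7), $W(t,\lambda)\le z^{-3}+C\lambda\,\Xi(t'')$, which suffices.

For the third, fix $|J|=a$. If $2t\ge\min(\bar t,1/a)$, use $g\le w(2a)$ when $t\ge\frac12\min(t_0,1/a)$. In all remaining cases $ta\le1$. Let $j=K(t)$, and let $l=K(2t)$, or $l=r$ if $2t\ge\beta$. Put $u_l=\Lambda_l[\pm Js]$. By (B) and (2),
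$$u_j\le\mathbb E_ju_l+Ct\operatorname{Var}_ju_l\le\mathbb E_ju_l+Cta\,w_j(2a).$$
Hence $\mathbb Eg_j\le\mathbb Eg_l+C(1+a)^2/(zt)$. Sum over successive doublings of $t$, stopping in the range already treated or at $g_r=0$. ∎

### 4.3 The lower bound

**Proposition 7.** *If $\beta\ge z^{-1/2}$, then $\Xi(\bar t)\gtrsim1/(z\bar t^{\,2})$. If moreover $\beta\le t_0$, then $\mathbb E_Qe^{-2\beta|h|}\gtrsim1/(z\beta^2)$.*

*Proof.* By Lemma 5, with $k=K(\bar t)$ or $k=r$, it suffices to find $j\le K(\bar t)$ such that
$$U_j\lesssim\frac1{z\bar t^{\,2}}\lesssim\mathbb E_Qe^{-2\bar t|X_j|}.\tag{17}$$
Level $0$ is not tilted, so $\mathbb E_QX_0^2\le z$. If $z\bar t^{\,2}$ is bounded, we take $j=0$. Suppose therefore that it is large.

By (14) there is a constant $A\ge1$ with $U(t)\le A/(9zt^2)$ for all $t\le\bar t$. We look for $t_*\le\bar t$ such that
$$U(t_*)\le A/(z\bar t^{\,2}),\qquad \Xi(t_*)\gtrsim1/(zt_*^2).\tag{18}$$
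Let $t'=\sup\{t\le\bar t:U(t)>A/(z\bar t^{\,2})\}$, with $\sup\emptyset=0$.

If $t'<z^{-1/2}$, take $t_*=z^{-1/2}$ and apply Lemma 5 with $j=0$.

Otherwise choose a good $t\in[t'/2,t')$ and define $t_*$ by $zt_*^2U(t)=A$. Then $t'<3t\le t_*<\bar t$, which gives the first part of (18). Lemma 5 gives the second, since $\Xi(t_*)\gtrsim U^Q(t)\ge U(t)-Cz^{-3}$.

By (18) and (14), Lemma 4 applies at $t_*$. With $\mu=2\bar t$ it gives (17) for $j=K(t_*)$. ∎

## 5. Fields smaller than the couplings

We first record some facts about $\pi(t)=\mathbb Ee^{-t|S|}$. The characteristic function of $S$ is positive, and the Fourier transforms of $e^{-t|u|}$ and $(1-t|u|)_+$ are nonnegative. Consequently
$$\mathbb Ee^{-t|S+u|}\le\pi(t)\le2\pi(2t),\qquad \pi(t)\asymp\mathbb P(|S|\le1/t).\tag{19}$$
For the last relation, bound the exponential by a summable combination of translates of the triangle function. Also,
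$$\pi(t)\asymp\frac1{t\sqrt z}\qquad(\tfrac12z^{-1/2}\le t\le1).\tag{20}$$
The upper bound follows from Esseen's concentration inequality. The lower bound follows from $\mathbb ES^2=z$ and (19), and it holds for $t>1$ too.

**Proposition 8.** *Let $\beta>t_0$. For $t_0\le t\le\beta$,*
$$\Xi(t)\lesssim z^{-1/2}\pi(t)+e^{-c\sqrt z},\qquad \mathbb E_Qe^{-2\beta|h|}\ge c\,z^{-1/2}\pi(\beta)-e^{-c\sqrt z}.$$

The rest of the section proves this. We cut the hierarchy at $t_1=t_0/2$, and we put
$$k=K(t_1),\qquad \Gamma=\int_0^{t_1}Y_{K(t)}\,dt\ge0.$$
Expectations are untilted unless indicated.

### 5.1 The contribution of one neighbour

Let $\theta=\operatorname{sgn}\mathbb E_ks$. For $l\ge k$ and $t\ge t_1$ define
$$v_l=\Lambda_l[(2|J|+2)1_{s\ne\theta}],\qquad \xi_t=\Lambda_{K(t)}[2|J|1_{s\ne\theta}],\qquad \rho=v_k.$$
Since $\theta$ is the more likely sign, $\rho\le2w_k(2|J|+2)$. By (14),
$$\mathbb E[\rho\mid J]\lesssim(1+|J|)^3/z.\tag{21}$$

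Let $R$ be the event that $v_l\le1$ for all $k\le l\le r$. It implies $s=\theta$. The maximal inequality for nonnegative supermartingales gives $\mathbb P_k(R^c)\le\rho$.

By (C), the function $u\mapsto\|1+u1_{s\ne\theta}\|_{K(t),t}-1$ is convex and vanishes at $0$. Hence $e^{t\xi_t}-1\le e^{-2t}(e^{tv_{K(t)}}-1)$, and therefore
$$\xi_t\le e^{-t}v_{K(t)}\quad\text{on }R.\tag{22}$$
Since $\mathbb E_kv_l\le\rho$, we get, for every $t\in[t_1,\beta]$,
$$\mathbb E_k\Big[1_R\exp\Big(-2t\xi_t-\int_{t_1}^t\xi_{t'}\,dt'\Big)\Big]\ge1-3\rho.\tag{23}$$

For the upper bound we use the weight
$$\psi=\exp\Big(tg_{K(t)}-\int_{t_1}^tg_{K(t')}\,dt'\Big).$$
By (D), $e^{-t_1g_k}\psi$ is the geometric mean of the conditional densities, given level $k$, of the tilts by $Js$ and $-Js$. So $\mathbb E_k\psi\le e^{t_1g_k}$, however large $t$ is. With $x=x_{K(t)}$, (2), (22) and (23) then give
$$\mathbb E_k[1_R\,\psi\,e^{t|x-J\theta|}]\le1+C\rho,\qquad \mathbb E_k[1_{R^c}\psi]\le e^{t_1g_k}-1+3\rho\lesssim\rho\,e^{|J|}.$$
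It follows that, for all real $v$,
$$\mathbb E_k[\psi\,e^{-t|v+x|}]\le1_{|J|\le\log z}\,e^{-t|v+J\theta|}+\int e^{-t|v+u|}\,\nu(du).\tag{24}$$
Here $\nu$ is a measure on $[-|J|,|J|]$, known at level $k$ and independent of $v$. Its mass is at most $C\rho e^{|J|}+1_{|J|>\log z}$, so (21) gives
$$z\,\mathbb E[e^{2t_1|J|}\nu(\mathbb R)]\lesssim1.\tag{25}$$

### 5.2 The average over the first levels

The variables $J_i\theta_i$ have the law of $J$ and are independent of the $\omega_i$. We now write $S=\sum_iJ_i\theta_i$.

For a deterministic vector $\mathbf a$, let $\Gamma(\mathbf a)$ be the value of $\Gamma$ at the couplings $J_i=a_i\theta_i$. This substitution is made after computing the $\Lambda$'s. Put
$$F(\mathbf a)=\mathbb Ee^{-\Gamma(\mathbf a)}\le1.$$
By (A), $\Gamma(\mathbf a)$ is convex and $t_1$-Lipschitz in $\ell^1$. The function $F$ is symmetric and is unaffected by zero entries.

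Call $\mathbf a$ *typical* if:

- $\max_i|a_i|\le\log z$;
- $\sum_ie^{|a_i|/4}\le2z\,\mathbb Ee^{|J|/4}$;
- for all $u\ge0$, both counts $\#\{i:\pm a_i>u\}$ are within $z^{3/4}$ of $z\,\mathbb P(u<J\le\log z)$.

By Bernstein's inequality, in its maximal form for the counts, the probability that $(J_i\theta_i)$ satisfies the first condition but is not typical is at most $e^{-c\sqrt z}$.

We write a typical vector in $\lceil4z\rceil$ coordinates. The positive entries go in the first half and the negative ones in the second, each in decreasing order of size and padded with zeros. Subtracting the mean from every coordinate gives a *centred* vector $\mathbf a^\circ$, with
$$|\log F(\mathbf a)-\log F(\mathbf a^\circ)|\le t_1\Big|\sum_ia_i\Big|.\tag{26}$$
Centred vectors have entries at most $2\log z$ in size. By the condition on the counts, any two of them are within $Cz^{3/4}\log z$ in $\ell^1$. Let $F_*$ be the supremum of $F$ over centred vectors.

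For $t\ge t_0$, (D) and (6) give
$$\Xi(t)\le2\,\mathbb E\Big[e^{-\Gamma}e^{-t|X_{K(t)}|}\prod_i\psi_i\Big].$$
Given level $k$, the neighbours are independent. Apply (24) to each of them and expand. Remove from $\Gamma$ the neighbours that carry a measure $\nu$, at a cost $e^{t_1|J_i|}$ each. By the multivariate Mecke formula, the remaining neighbours form an independent copy of $\Pi$. For this copy, (26), (19) and $t\ge2t_1$ give
$$\mathbb E\big[e^{-\Gamma}e^{-t|S+u|};\ \max_i|J_i|\le\log z\big]\lesssim e^{t_1|u|}F_*\pi(t)+e^{-c\sqrt z}.$$
The sum over the removed neighbours is at most the exponential of the left side of (25). Hence
$$\Xi(t)\lesssim F_*\pi(t)+e^{-c\sqrt z}.\tag{27}$$
At $t=t_0$, Proposition 7 and (20) show that $F_*\gtrsim z^{-1/2}$.

**Lemma 9.** *Every centred vector $\mathbf a'$ satisfies $F(\mathbf a')\ge F_*/4$.*

*Proof.* Choose a centred $\mathbf a$ with $F(\mathbf a)\ge F_*/2$. Let $\tilde{\mathbb E}$ be the expectation with density $e^{-\Gamma(\mathbf a)}/F(\mathbf a)$. This density is at most $z$. Also, $\Gamma(\mathbf a)$ is within $t_1|a_i|$ of a function that does not involve $\omega_i$. So the marginal density of each $\omega_i$ is at most $e^{2t_1|a_i|}\le z^{1/500}$.

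Let $\eta=z^{-1/20}$ and $\mathbf b=\mathbf a+(\mathbf a'-\mathbf a)/\eta$. Then
$$\sum_ib_i=0,\qquad \max_i|b_i|\lesssim\eta^{-1}\log z,\qquad \sum_i(1+|b_i|)^3\lesssim z\log^3z.$$
Convexity and positivity give $\Gamma(\mathbf a')\le\Gamma(\mathbf a)+\eta\,\Gamma(\mathbf b)$. By Jensen's inequality,
$$F(\mathbf a')\ge F(\mathbf a)\,e^{-\eta\tilde{\mathbb E}\Gamma(\mathbf b)}.$$
It remains to show that $\eta\,\tilde{\mathbb E}\Gamma(\mathbf b)\to0$.

The range $t\le z^{-2}$ contributes $o(1)$ to $\Gamma(\mathbf b)$, since $Y\le\|\mathbf b\|_1+C$. For $z^{-2}<t\le t_1$, put $l=K(t)$ and $Z_i=1-\theta_i\mathbb E_ls_i\in[0,2]$. The $Z_i$ are independent and identically distributed. Each of $\theta$ and $\operatorname{sgn}\mathbb E_ls$ differs from $s$ with probability at most $W(t,1)$. Thus $\mathbb EZ_i\le6W(t,1)\lesssim1/(zt^2)$.

By (A), $\Lambda_l[Js]=2g_l-\Lambda_l[-Js]\le2g_l+J\,\mathbb E_ls$. Using (6) and $\sum_ib_i=0$, we obtain at the couplings $b_i\theta_i$
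$$Y_l\le|L_t|+2G_l+t^{-1}\log2,\qquad L_t=\sum_ib_iZ_i.$$
The bound on the marginals and (14) give
$$\tilde{\mathbb E}G_l\lesssim z^{1/500}\,t^{-1}\log^3z,\qquad \tilde{\mathbb E}|L_t|\lesssim z^{1/500}\,t^{-2}\log^3z.$$

Under the untilted law, $L_t$ has mean zero and variance $\lesssim t^{-2}\log^3z$. By Bernstein's inequality, $|L_t|\lesssim(t^{-1}+\eta^{-1})\log^2z$ outside an event of probability $z^{-3}$. The density is at most $z$, and $|L_t|\lesssim z\log^3z$ always. So we also have
$$\tilde{\mathbb E}|L_t|\lesssim(t^{-1}+\eta^{-1})\log^2z.$$
Use this bound for $t\le\sqrt\eta$ and the previous one for $t>\sqrt\eta$. Integrating in $t$,
$$\eta\,\tilde{\mathbb E}\Gamma(\mathbf b)\lesssim\eta^{1/2}z^{1/500}\log^4z\to0.\qquad∎$$

### 5.3 The matching lower bound

Let $(t,l)$ be either $(t_0,K(t_0))$ or $(\beta,r)$. By (D), after summing over $\sigma$ in the second case, the density of $Q$ on the neighbours up to level $l$ is at least $\exp(-\int_0^tY_{K(t')}\,dt')$.

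We have $\sigma h\le|S|+\sum_i2|J_i|1_{s_i\ne\theta_i}$. So, for $t'\ge t_1$,
$$Y_{K(t')}\le|S|+\sum_i\xi_{i,t'}+\beta^{-1}\log2.$$
When all the events $R_i$ occur, we also have $|X_l|\le|S|+\sum_i\xi_{i,t}$. Therefore (23) gives
$$\mathbb E_Qe^{-2t|X_l|}\ge\tfrac12\,\mathbb E\Big[e^{-3t|S|}\,e^{-\Gamma}\prod_i(1-3\rho_i)_+\Big].$$

Condition on $(J_i\theta_i)=\mathbf a$, with $\mathbf a$ typical, and insert the factors $(1-3\rho_i)_+$ one at a time. Just before the $i$-th insertion, the marginal density of $\omega_i$ is at most $e^{2t_1|a_i|}$, as in Lemma 9. By (21),
$$\mathbb E\Big[e^{-\Gamma(\mathbf a)}\prod_i(1-3\rho_i)_+\Big]\ge F(\mathbf a)\prod_i\big(1-Ce^{|a_i|/4}/z\big)\gtrsim F(\mathbf a).$$
By (26) and Lemma 9, $F(\mathbf a)\gtrsim e^{-t|S|}F_*$.

With probability at least $\frac12$, no coupling exceeds $\log z$. Conditioning on this event increases the characteristic function of $S$. Hence
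$$\mathbb E_Qe^{-2t|X_l|}\gtrsim F_*\big(\tfrac12\pi(4t)-e^{-c\sqrt z}\big).\tag{28}$$
At $t=t_0$, (14) and (20) give $F_*\lesssim z^{-1/2}$. Thus $F_*\asymp z^{-1/2}$, and Proposition 8 follows from (27), (28) and (19). ∎

## 6. Conclusions

*Proof of the theorem.* Let $\Theta(t)=z^{-1/2}(1+1/t)\,\pi(t)$. By (20), $\Theta(t)\asymp1/(zt^2)$ for $\frac12z^{-1/2}\le t\le t_0$.

Insert Propositions 7 and 8 in (8), and let $\varepsilon\to0$. For $\beta\ge z^{-1/2}$ we get
$$\beta(\varphi(\beta)-\varphi(\infty))\ge c\,\Theta(\beta)-e^{-c\sqrt z}.$$
Insert Propositions 6 and 8 in (9), and let $\varepsilon\to0$ and then $\beta\to\infty$. For $t\ge\frac12z^{-1/2}$ we get
$$t(\varphi(t)-\varphi(\infty))\lesssim\Theta(t)+e^{-c\sqrt z}.$$
By convexity,
$$\beta(\varphi(\beta)-\varphi(\infty))\le s(T)\le\beta(\varphi(\beta/2)-\varphi(\infty)).$$
By (19), $\Theta(\beta/2)\asymp\Theta(\beta)\asymp(T+z^{-1/2})\,p_z(T)$. This proves the theorem for $T>0$, and the case $T=0$ follows by taking the limit. ∎

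The table collects some consequences, for large $z$ and $T\le1$.

| Law of $J$ | Order of the entropy |
|---|---|
| $\pm1$ | $s(T)\asymp T^2+1/z$ |
| Gaussian, or any admissible law with bounded density | $s(T)\asymp T^2+T/\sqrt z$ for $T\ge e^{-c'\sqrt z}$ |
| Finitely many values, spanning dimension $n$ over $\mathbb Q$ | $s(0)\asymp z^{-(n+1)/2}$ |
| Values proportional to $\pm2^{-k}$, $k\ge0$, with weights $p_k\propto2^{-k/\gamma}$, $\gamma>0$ | $s(0)\asymp z^{-1-\gamma}$ |

In the first and third rows, $S$ is a symmetric continuous time walk on a group isomorphic to $\mathbb Z^n$. So $\mathbb P(S=0)\asymp z^{-n/2}$, and (20) completes the first row. In the second row, $S/\sqrt z$ has a uniformly bounded density apart from an atom $e^{-z}$. The lower bound $p_z(T)\gtrsim T$ holds for every law.

For the last row, rescale so that $S=\sum_k2^{-k}N_k$, where the $N_k$ are independent simple walks at times $zp_k$. Choose $m$ with $zp_m\asymp1$, so that $2^m\asymp z^\gamma$. With probability bounded below, $N_k=0$ for all $k>m$. For $S-N_0$ to be an integer, $N_m,\dots,N_1$ must successively have prescribed parities, which have probabilities $\frac12(1\pm e^{-2zp_k})$. So this event has probability $\asymp2^{-m}$, whether or not we require $N_k=0$ for $k>m$.

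Given the event with this requirement, the same product estimate shows that each $|N_k|$ has mean $\lesssim\sqrt z$. Hence $|S-N_0|\lesssim\sqrt z$ with conditional probability at least $\frac12$. The local limit theorem for $N_0$ now gives $\mathbb P(S=0)\asymp z^{-1/2-\gamma}$.

These examples show how far the expansion of [3] can be pushed on Poissonian lattices.

**The residual entropy of the $\pm1$ model appears at first order.** It is also not governed by the kurtosis. The law with mass $2/3$ at $0$ and $1/6$ at each of $\pm\sqrt3$ has the Gaussian kurtosis. It has $s(0)\asymp1/z$, whereas Gaussian couplings have $s(0)\lesssim e^{-c\sqrt z}$.

**For couplings with bounded density, the expansion of the entropy is not uniform.** Suppose that $s(T)=s_\infty(T)+s_1(T)/z+o(1/z)$ uniformly in $0<T\le1$. The theorem gives $0\le s_\infty(T)\lesssim T^2$. Taking $z=(\tau/T)^2$ with $\tau$ small and fixed gives $\liminf_{T\to0}s_1(T)\ge c\tau-C\tau^2>0$. Taking $z=1/T$ gives $s_1(T)\to0$, a contradiction.

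We have not determined the constants, nor treated fixed connectivity. Since $N\to\infty$ precedes $T\to0$, our lower bounds on $s(0)$ count configurations with asymptotically optimal energy per spin, not exact ground states.

## 7. Appendix

We use two standard facts about Ruelle cascades [16, 17].

First, $\Lambda_k[f]=\beta^{-1}\mathbb E_k\log\langle e^{\beta f}\rangle$. The bracket averages over the cascade with parameters $y_l/\beta$, $k<l<r$, and over the last level.

Second, the genealogy of $n$ replicas is described by the Bolthausen–Sznitman coalescent. Let $T_{ab}$ be its merging times, and let $\mathcal T_n$ be the law of the tree $\tau_{ab}=\beta e^{-T_{ab}}$. Replicas $a$ and $b$ share the levels up to $K(\tau_{ab})$ and then evolve independently. Conditioning on level $K(t)$ replaces $\tau$ by $\max(\tau,t)$.

We write $q_P(\tau)=\mathbb E\prod_{a\le n}s^a$ for the multi-overlap on the tree $\tau$.

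### 7.1 Trials depending on the size of the coupling

We repeat the interpolation of [13, 14]. For $u\in[0,1]$, take Poisson$(uzN/2)$ bonds $J\sigma_i\sigma_j$ and Poisson$((1-u)zN)$ terms $J\sigma_is$. Each $s$ comes from an independent process on the cascade, whose law may depend on $|J|$. Let $\Psi(u)=N^{-1}\mathbb E\log Z_u$. Then $\Psi(0)=\beta\,\mathbb EY_0$ and
$$\Psi'(u)=\tfrac z2\,\mathbb E\log\langle e^{\beta J\sigma_i\sigma_j}\rangle_u-z\,\mathbb E\log\langle e^{\beta J\sigma_is}\rangle_u.$$
By additivity, $\mathbb E\log\langle e^{\beta Jss'}\rangle_u=\beta\,\mathbb E\Lambda_0[Jss']$. Expand the three logarithms and average over the sign of $J$ at fixed $|J|$. This gives
$$\Psi'(u)+\tfrac{\beta z}2\,\mathbb E\Lambda_0[Jss']=-\frac z2\sum_{n\text{ even}}\frac1n\,\mathbb E\Big[\tanh^n(\beta J)\,\big\langle(R_n-q^{|J|})^2\big\rangle_u\Big]\le0.$$
Here $R_n=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^n$, and $q^{|J|}$ is the trial multi-overlap on the tree of the $n$ replicas. Integrating in $u$ gives the bound.

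### 7.2 Proof of Lemma 1

Multiplying a spin by an independent sign known at level $0$ changes neither $\mathcal P$ nor $w$. So we may assume that all odd multi-overlaps vanish. For independent processes $P,P'$ with spins $s,s'$, define
$$\mathsf B(P,P')=\mathbb E\Lambda_0[Jss']=\frac1\beta\,\mathbb E\log\cosh\beta J-\sum_{n\text{ even}}c_n\int q_Pq_{P'}\,d\mathcal T_n,$$
where $c_n=\mathbb E\tanh^n(\beta J)/(\beta n)>0$.

Consider the mixture $P_u=(1-u)P+uQ$, with the choice made at level $0$. By (D), adding a neighbour of law $P'$ to $\Pi$ changes $\mathbb EY_0$ by $\mathsf B(Q,P')$. The derivative of $\mathcal P(P_u)$ at $u=0$ is therefore
$$z\,\big[\mathsf B(Q,Q)-2\mathsf B(P,Q)+\mathsf B(P,P)\big]=-z\sum_{n\text{ even}}c_n\int(q_P-q_Q)^2\,d\mathcal T_n.$$
The second derivative is $O(z^2)$, because a neighbour changes $Y_0$ by at most $|J|$. By (3), $\mathcal P(P_u)\ge\mathcal P(P)-\varepsilon$. Taking $u=\sqrt\varepsilon$ shows that, for each $n$,
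$$\int(q_P-q_Q)^2\,d\mathcal T_n\to0\qquad(\varepsilon\to0),\tag{29}$$
uniformly in the number and the positions of the levels.

Fix $\lambda$. The series
$$\Lambda_{K(t)}[\lambda1_{s=\pm1}]=\lambda-\sum_{n\ge1}\frac{(1-e^{-\beta\lambda})^n}{\beta n}\,\mathbb E_{K(t)}\Big\langle\frac{1\mp s}2\Big\rangle^n$$
converges uniformly. Approximate the minimum of its two values by a polynomial. Then $W(t,\lambda)$ is approximated by a fixed finite combination of averages of $q_P(\tau)$, uniformly in $t$, the process and the levels. In each average, $\tau$ is built from independent coalescent trees, by replacing each with $\max(\tau,t)$ and joining them at height $t$.

Now let $t$ be uniform in $(0,\beta)$. On each combinatorial type, the branching heights of this tree have a joint density. Under $\mathcal T_n$ they have a strictly positive density on every type, because every merger of two or more blocks has positive rate. So the law of this tree is absolutely continuous with respect to $\mathcal T_n$, and it does not depend on the process.

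Since $|q|\le1$, (29) gives
$$\int_0^\beta|W(t,\lambda)-W^Q(t,\lambda)|\,dt\to0.$$
Both functions are $1$-Lipschitz in $\lambda$. A finite net in $[0,z]$ and Markov's inequality complete the proof. ∎
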